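# The Label Complexity of Multi-relational Learning on the Tensor Product of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hyperlink prediction on a tensor product of $n$ graphs infers exponentially many binary labels from a few observed ones, assuming that at most a fraction $s$ of the edge weight is cut. We determine how many observations this takes. For any number of bounded-size factor graphs satisfying a spectral condition, we characterize the whole minimax learning curve. In particular, the number of labels needed to beat random guessing is the number of eigenvalues of the normalized product graph above $\cos(\pi s)$. This holds up to a factor independent of $n$, an additive $O(\log n)$ and an arbitrarily small change of $s$. For the $n$-th power of a graph with second eigenvalue $\lambda$, the answer is $\Theta(n^d)$ with $d=\lfloor\log\cos(\pi s)/\log\lambda\rfloor$, whenever $d\ge1$. The upper bound rests on an inverse theorem that extends Majority Is Stablest to every level of the spectrum. For $s<1/30$ and $s>3/8$, a polynomial-time algorithm beats random guessing with the optimal number of labels. Label propagation can need more labels by an arbitrarily large polynomial factor.

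**Index Terms**—tensor product graph, hyperlink prediction, label propagation, label complexity, noise stability, spectral algorithms

## 1 Introduction

Label propagation predicts the labels of a graph from the assumption that neighbors tend to agree [2]. On the tensor product of $n$ graphs, a vertex is an $n$-way relation, and the same assumption is used to predict hyperlinks. Li et al. [1] made this computation scalable with LowrankTLP, which keeps $k$ eigen-pairs of the product graph. They observed that few labels and a moderate rank can suffice, and left the choice of $k$ for future work. Their observations raise a basic question: how many labels, and how much of the spectrum, does learning on such a graph require?

The usual spectral argument gives an upper bound. A labeling with cut at most $s$ has Rayleigh quotient at least $1-2s$, so it suffices to estimate its coefficients on the eigenvectors down to just below $1-2s$ [3]–[5]. We show that the true threshold is $\cos(\pi s)$. For small $s$ this is about $1-\pi^2s^2/2$, and the difference changes the exponent of $n$. The contributions are the following.

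- We characterize the minimax error by a variational formula, with matching lower and upper bounds (Theorem 1). For powers of one graph, the limiting error is constant between consecutive integer powers of $n$ (Corollary 1).
- We show that every labeling is approximated, to the accuracy given by that formula, by a function of boundedly many coordinates and boundedly many vectors from the top eigenspace (Theorem 2).
- We give a polynomial-time algorithm that beats random guessing with the optimal number of labels when $s<1/30$ or $s>3/8$ (Theorems 3 and 4). For the remaining $s$ we prove a weaker guarantee, with threshold $\cos^{4/3}(\pi s)$.
- We show that label propagation with any spectral filter can need the threshold $1-2s$ (Proposition 1). In one example it needs $\Omega(n^{20})$ labels, while the new algorithm needs $O(n)$.

## 2 Problem formulation

The known results that we use are stated in Appendix A.

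**Notations.** $\Phi$ is the standard normal distribution function. $\mathrm{He}_\alpha$ are the orthonormal Hermite polynomials on $\mathbb R^k$. $U_r$ is the Gaussian noise operator on $\mathbb R$ with correlation $r$. Thus $\otimes_jU_{r_j}$ multiplies $\mathrm{He}_\alpha$ by $r^\alpha=\prod_jr_j^{\alpha_j}$.

**Tensor product graph (TPG).** Let $W^{(1)},\dots,W^{(n)}$, with $n\ge2$, be symmetric nonnegative matrices on vertex sets $V_i$. The TPG is $W=\otimes_iW^{(i)}$ on $V=\prod_iV_i$. Let $(X,Y)$ be a random edge, drawn proportionally to its weight. Both endpoints have the degree distribution $\mu=\otimes_i\mu_i$. Norms and inner products of functions are taken in $L^2(\mu)$. The random walk operator $P$ has the same eigenvalues as the symmetrically normalized graph $S$. A *labeling* is a function $f:V\to\{\pm1\}$, and

$$\operatorname{cut}(f)=\Pr[f(X)\ne f(Y)]=\tfrac12\big(1-\langle f,Pf\rangle\big).$$

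Up to degree normalization, this is the smoothness term of label propagation.

**Definition 1.** Let $\lambda_i$ be the second largest eigenvalue of the $i$-th normalized factor. For $b>0$, the TPG is *$b$-admissible* if, for every $i$:

- every vertex has $\mu_i$-mass at least $b$;
- $\lambda_i\le1-b$;
- no eigenvalue of the factor is below $-\lambda_i$.

The last condition holds for every positive semidefinite similarity matrix. The factors may all be different, and their number is unrestricted.

A learner knows the graph and observes $f$ at $m\ge1$ independent vertices drawn from $\mu$. It outputs $g:V\to[-1,1]$ and predicts at $x$ a random sign with mean $g(x)$. Its error is $\operatorname{err}(g)=\frac12(1-\langle f,g\rangle)$. The minimax error is

$$\mathcal R(m,s)=\inf_{\text{learners}}\ \sup_{\operatorname{cut}(f)\le s}\mathbb E\operatorname{err}(g).$$

***Task 1: optimal prediction.*** Determine $\mathcal R(m,s)$.

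***Task 2: weak prediction.*** Achieve error $\frac12-\Omega(1)$, uniformly in $n$, with as few labels as possible.

## 3 Spectrum and label propagation

### 3.1 Eigenvectors of the TPG

In each factor, fix an orthonormal basis of mean-zero eigenfunctions $\phi_e$, with eigenvalues $\lambda_e$. A *word* $A$ is a set of indices $e$ that belong to distinct coordinates. The functions $\phi_A=\prod_{e\in A}\phi_e$ form an orthonormal eigenbasis of $P$, with eigenvalues $\lambda_A=\prod_{e\in A}\lambda_e$. We call $|A|$ the *degree*. Admissibility gives

$$|\phi_A|\le b^{-|A|/2},\qquad|\lambda_A|\le(1-b)^{|A|}.$$

For $\rho\in(0,1)$, define

$$\mathcal H_\rho=\operatorname{span}\{\phi_A:|\lambda_A|\ge\rho\},\qquad K(\rho)=\dim\mathcal H_\rho.$$

The degrees in $\mathcal H_\rho$ are at most $D_\rho=\lfloor\log\rho/\log(1-b)\rfloor$. Let $\mathcal F_\rho$ be the family of sets $I\subseteq[n]$ with $\prod_{i\in I}\lambda_i\ge\rho$. Then

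$$|\mathcal F_\rho|\le K(\rho)\le b^{-D_\rho}|\mathcal F_\rho|.\tag{1}$$

So counting only the positive eigenvalues changes $K(\rho)$ by a bounded factor. For powers of one graph with second eigenvalue $\lambda>0$, we have $K(\rho)=\Theta(n^{\lfloor\log\rho/\log\lambda\rfloor})$.

### 3.2 A lower bound for label propagation

Let $y^0=\sum_jf(x_j)\delta_{x_j}$ hold the observed labels. A *spectral filter* predicts the signs of $\gamma(S)y^0$ for a fixed function $\gamma$, breaking ties at random. Label propagation is a spectral filter. So is LowrankTLP when its rank does not divide an eigenspace.

**Proposition 1.** *Let $0<\lambda<1$ and $0<s<1/2$, and let every factor be $\frac12\left(\begin{smallmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{smallmatrix}\right)$. Put $d'=\lfloor\log(1-2s)/\log\lambda\rfloor$. If $m=o(n^{d'})$, there is a labeling with cut at most $s$ on which every spectral filter has error at least $\frac12-o(1)$.*

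*Proof.* Identify $V$ with $\{0,1\}^n$, and let $f$ be a parity of $d'$ bits. Its cut is $(1-\lambda^{d'})/2\le s$.

The entries of $\gamma(S)$ are a function $\kappa$ of the Hamming distance. Hence $f(x)$ times the score at $x$ equals $\sum_j\kappa(|z_j|)f(z_j)$, where the $z_j=x\oplus x_j$ are independent and uniform.

The conditional mean $\mathbb E[f(z)\mid|z|]$ is the average of all $N=\binom n{d'}$ parities of this size, so its second moment is $1/N$. Replace the $f(z_j)$ by independent fair signs. The $\chi^2$-divergence of the original law of $(|z_j|,f(z_j))_{j\le m}$ from the new one is $(1+1/N)^m-1=o(1)$. Under the new law the sum is symmetric, so the error is $1/2$. (End of Proof)

## 4 The optimal learning curve

We first state the main theorem and prove its lower bound. We then build a Gaussian model of an arbitrary labeling and use it to prove the upper bound.

### 4.1 Variational formulation

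Let $G,G'$ be standard normal variables with correlation $\rho$. Let $c_\rho(a,a')$ be the probability that exactly one of the events $G\le\Phi^{-1}(a)$ and $G'\le\Phi^{-1}(a')$ occurs. This function is jointly continuous, nonincreasing in $\rho$, and 1-Lipschitz in each of $a$ and $a'$. Also $c_\rho(\frac12,\frac12)=\arccos(\rho)/\pi$. Define

$$\mathcal E(\rho,s)=\max\Big\{\mathbb E\,p(X)\ :\ p:V\to[0,\tfrac12],\ \ \mathbb E\,c_\rho\big(p(X),p(Y)\big)\le s\Big\}.$$

Here $p(x)$ is the uncertainty left at $x$, and $c_\rho$ is its cost in cut weight. By the listed properties,

$$\mathcal E(\rho,s)=\tfrac12\ \text{ if }\ s\ge\tfrac{\arccos\rho}\pi,\qquad\mathcal E(\rho,s)\le\tfrac12-\tfrac12\Big(\tfrac{\arccos\rho}\pi-s\Big)\ \text{ otherwise.}\tag{2}$$

Two further properties are proved in Appendix B.1.

**Lemma 1.** *Let $\rho\in(0,1)$.*

*(i) Replacing $a$ and $a'$ by $\min(a,1-a)$ and $\min(a',1-a')$ does not increase $c_\rho(a,a')$.*

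*(ii) For each $\eta>0$ there is $\delta\in(0,1-\rho)$ such that $\mathcal E(\rho+\delta,s+\delta)\le\mathcal E(\rho,s)+\eta$ for all graphs and all $s\ge0$.*

**Theorem 1.** *For all $b,\rho,\eta\in(0,1)$ there is a constant $C$ such that the following hold for every $n$, every $b$-admissible TPG and every $s\ge0$.*

*(a) If $m\le K(\rho)/C$, then $\mathcal R(m,s)\ge\mathcal E(\rho,s)-\eta$.*

*(b) If $m\ge C(K(\rho)+\log n)$, then $\mathcal R(m,s)\le\mathcal E(\rho,s)+\eta$.*

Informally, the best error with $m$ labels is $\mathcal E(\rho,s)$ evaluated at the $m$-th largest eigenvalue.

**Corollary 1.** *Fix $b$ and $s\in(0,1/2)$.*

*(i) If $m=o(K(\cos\pi s))$, then $\mathcal R(m,s)\to1/2$. For every fixed $0<\rho<\cos\pi s$, Task 2 is solvable with $O(K(\rho)+\log n)$ labels.*

*Now consider powers of one admissible graph with second eigenvalue $\lambda>0$.*

*(ii) If $d=\lfloor\log\cos(\pi s)/\log\lambda\rfloor\ge1$, then Task 2 has label complexity $\Theta(n^d)$.*

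*(iii) Let $j\ge0$ be an integer, and let $\mathcal E_n$ denote $\mathcal E$ for the $n$-th power. If $n^j+\log n=o(m)$ and $m=o(n^{j+1})$, then $\mathcal R(m,s)\to\sup_n\mathcal E_n(\lambda^{j+1},s)$.*

*Proof.* Part (i) follows from (2). For (ii), take $\lambda^{d+1}<\rho<\cos\pi s$. For (iii), apply Theorem 1(a) at $\lambda^{j+1}$ and Theorem 1(b) at $\lambda^{j+1}+\delta$, and use Lemma 1(ii). The sequence $\mathcal E_n$ is nondecreasing because $p$ may ignore a coordinate. (End of Proof)

### 4.2 Lower bound

*Proof of Theorem 1(a).* Let $D=D_\rho$ and fix a small $\tau>0$. Start from the family $\mathcal F_\rho$. If some coordinate lies in more than a $\tau$ fraction of the sets, keep only those sets and delete that coordinate from them. This process stops after at most $D$ steps. By (1), it leaves a family $\mathcal F\subseteq\mathcal F_\rho$ of size $N\ge(\tau b)^DK(\rho)$.

Below, $o(1)$ tends to zero with $\tau$ and $m/N$, uniformly in the graph and in $s$. We choose $\tau$ first and then $C$.

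Let $\phi_I$ be the product over $i\in I$ of a unit eigenfunction for $\lambda_i$. With independent standard normals $\xi_I$, define

$$G(x)=N^{-1/2}\sum_{I\in\mathcal F}\xi_I\phi_I(x),\qquad\kappa(x,y)=\mathbb E_\xi\,G(x)G(y).$$

The variable $\kappa(X,X)$ has mean 1, and $\kappa(X,Y)$ has some mean $\bar\rho\ge\rho$. Terms with disjoint index sets are independent, so both variances are at most $b^{-2D}D\tau$. For independent vertices $X,X'$, we have $\mathbb E\,\kappa(X,X')^2=1/N$.

Take $\delta$ from Lemma 1(ii) with accuracy $\eta/2$. Since $\mathcal E(\rho,0)=0$, the claim is trivial for $s\le\delta$. Otherwise let $p$ attain $\mathcal E(\rho,s-\delta)$, so that $\mathbb Ep\ge\mathcal E(\rho,s)-\eta/2$. Put $f(x)=-1$ exactly when $G(x)\le\Phi^{-1}(p(x))$.

Near covariance matrices with unit diagonal, Gaussian orthant probabilities are continuous in the covariance, uniformly in the thresholds. Apply this to one random edge and to two independent random edges. It shows that $\operatorname{cut}(f)$ has variance $o(1)$ and mean

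$$\mathbb E\,c_{\bar\rho}(p(X),p(Y))+o(1)\le s-\delta+o(1).$$

Thus $\operatorname{cut}(f)\le s$ with probability $1-o(1)$.

Given the sampled vertices, the labels depend only on the orthogonal projection of $\xi$ onto a subspace of dimension at most $m$. Resample this projection to obtain $G^*$ and the corresponding labeling $f^*$. Then $\mathbb E(G(X)-G^*(X))^2\le2m/N$. Since $\kappa(X,X)$ is concentrated at 1, it follows that $\Pr[f(X)\ne f^*(X)]=o(1)$.

The labeling $f^*$ is independent of the data. So every learner has expected error at least $\mathbb Ep-o(1)$ on $f^*$, and hence on $f$. Discarding the event $\operatorname{cut}(f)>s$ costs another $o(1)$. (End of Proof)

### 4.3 A Gaussian model of a labeling

Limits in $\nu$ are taken along a fixed nonprincipal ultrafilter. Statements about individual $\nu$ are meant to hold on a set in that ultrafilter.

The next proposition adapts the regularity lemma for Gaussian polynomials [7]–[10], following the ultraproduct formulation of Jones [10]. We additionally keep track of influential coordinates and of eigenvalues.

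**Proposition 2.** *Let $f_\nu$ be labelings of $b$-admissible TPGs, and let $\varepsilon>0$. There exist:*

- *coordinate sets $J_\nu$ of a fixed size, whose factors converge, with their eigenfunctions, to those of a finite product graph with random vertex $z$ and walk $P_0$;*
- *functions $q_\nu=(q_{1,\nu},\dots,q_{k,\nu})$ of norm at most 1, and numbers $r_1,\dots,r_k\in(-1,1)$;*
- *a function $F(z,G)$ with values in $[-1,1]$, where $G\sim N(0,I_k)$ is independent of $z$.*

*Write $\psi_\nu=\psi(x_{J_\nu},q_\nu(x))$ and $T=P_0\otimes U_{r_1}\otimes\dots\otimes U_{r_k}$. The following hold for every continuous $\psi(z,G)$ of polynomial growth and every $\sigma\in(0,1)$.*

*(i) $\lim\mathbb E\psi_\nu=\mathbb E\psi$ and $\lim\langle f_\nu,\psi_\nu\rangle=\langle F,\psi\rangle$.*

*(ii) $|\lim\langle\psi_\nu,P_\nu\psi_\nu\rangle-\langle\psi,T\psi\rangle|\le2\varepsilon\|\psi\|^2$.*

*(iii) $\lim\langle f_\nu,P_\nu f_\nu\rangle\le\langle F,TF\rangle+3\varepsilon$.*

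*(iv) If $|r_j|\ge\sigma+\varepsilon$, then $q_{j,\nu}\in\mathcal H_\sigma$. If $|r^\alpha|\ge\sigma+\varepsilon$, then the distance from $\mathrm{He}_\alpha(q_\nu)$ to $\mathcal H_\sigma$ tends to zero.*

*Proof.* **Rounding.** Round each $\lambda_e$ toward zero to a multiple $\tilde\lambda_e$ of $\varepsilon b$. Let $\tilde P$ have eigenvalue $\tilde\lambda_A=\prod_{e\in A}\tilde\lambda_e$ on $\phi_A$. Then

$$|\tilde\lambda_A-\lambda_A|\le|A|(1-b)^{|A|-1}\varepsilon b\le\varepsilon.$$

Call $(|A|,\tilde\lambda_A)$ the *type* of $A$. There are finitely many types of each degree. A function is *pure* if all its words have one type. If $u$ and $v$ are pure of types $(d,r)$ and $(d',r')$, then the part of $uv$ of degree $d+d'$ is pure of type $(d+d',rr')$. This is because only words on disjoint coordinates contribute to it.

**Generators.** Let $\mathcal L$ be the Hilbert space of $L^2$-bounded sequences $(u_\nu)$, modulo null sequences, with inner product $\lim\langle u_\nu,v_\nu\rangle$. Let $\mathcal L_d$ be the closed subspace of sequences of degree at most $d$. By hypercontractivity (Lemma A1), multiplication $\mathcal L_d\times\mathcal L_{d'}\to\mathcal L_{d+d'}$ is well defined and continuous.

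A *site* is a sequence of coordinates $(i_\nu)$, modulo the ultrafilter. At a site, the size of the factor is constant, and its walk and eigenfunctions converge.

Let $\mathcal N_1$ be the closed span of the functions of single sites. For $d\ge2$, let $\mathcal N_d$ be the closed span of the products $uv$ with $u\in\mathcal L_j$, $v\in\mathcal L_{d-j}$ and $0<j<d$. Each $\mathcal N_d$ is spanned by $\mathcal L_{d-1}$ together with pure elements. So its orthogonal complement in $\mathcal L_d$ has an orthonormal basis of pure elements of degree $d$. Fix such a basis for every $d$, and call its elements *primitive*.

**Primitive elements are Gaussian.** Let $q$ be primitive of degree $d\ge2$. Let $M_j(q)$ be the matrix with entries $\hat q(A\cup B)$, for $|A|=j$ and $|B|=d-j$. The entry is zero if $A$ and $B$ share a coordinate. For homogeneous $u,v$ of these degrees,

$$\langle q,uv\rangle=\hat u^{\mathsf T}M_j(q)\hat v.$$

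Taking top singular vectors shows that $\|M_j(q_\nu)\|\to0$ for $0<j<d$.

The *influence* of a coordinate is the sum of $\hat q(A)^2$ over the words that use it. It is at most $\|M_1(q_\nu)\|^2/b$, so the largest influence tends to zero. For $d=1$, the same follows from $q\perp\mathcal N_1$.

By Lemma A2, finitely many distinct primitive elements converge jointly to independent standard normals. In the limit they are also independent of any finite set of sites, since deleting the words that use those sites changes them by $o(1)$. Lemma A1 gives uniform integrability. Hence, for any finite choice of sites and primitive elements, $\lim\mathbb E\psi_\nu=\mathbb E\psi$. The map $\iota:\psi\mapsto(\psi_\nu)$ therefore extends to an isometry from $L^2(z,G)$ into $\mathcal L$.

**A basis of eigenvectors.** Call $\iota(\phi_A\mathrm{He}_\alpha)$ a *monomial* of weight $|A|+\sum_j\alpha_j\deg q_j$. The monomials are orthonormal. We claim that those of weight at most $d$ form a basis of $\mathcal L_d$.

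They lie in $\mathcal L_d$, and the claim is clear for $d\le1$. A product of monomials of weights $j$ and $j'$ is a combination of monomials of weight at most $j+j'$. So, by induction and continuity of multiplication, the closed span of the monomials of weight at most $d$ contains $\mathcal N_d$. It also contains the primitive elements of degree $d$. This proves the claim.

A monomial of weight $d$ is therefore orthogonal to $\mathcal L_{d-1}$, and equals its part of degree $d$. Let $r_j$ be the $\tilde P$-eigenvalue of $q_j$. Then the monomial is pure, with eigenvalue $\tilde\lambda_Ar^\alpha$. Choosing pure representatives of the $q_j$ gives (iv). It also follows that $\tilde P\iota=\iota\tilde T$ for a self-adjoint $\tilde T$ with $\|\tilde T-T\|\le\varepsilon$. This gives (ii).

**The function $F$.** Let $f=(f_\nu)$. The vector $\tilde Pf$ is within $(1-b)^d$ of $\mathcal L_d$. So we can choose finitely many sites and primitive elements such that $\tilde Pf$ is within $\varepsilon$ of the range of $\iota$.

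Put $F=\iota^*f$, which completes (i). For bounded continuous $\psi$ we have $|\langle F,\psi\rangle|\le\mathbb E|\psi|$, so $|F|\le1$. Finally, $f-\iota F$ has norm at most 1 and is orthogonal to the range of $\iota$. Hence

$$\langle f,\tilde Pf\rangle=\langle F,\tilde TF\rangle+\langle f-\iota F,\tilde Pf\rangle\le\langle F,\tilde TF\rangle+\varepsilon.$$

Undoing the two roundings gives (iii). (End of Proof)

### 4.4 Inverse theorem and upper bound

Let $\mathcal G_L(\rho)$ be the class of functions $\psi(x_J,q_1(x),\dots,q_k(x))$ with $|J|,k\le L$. Here each $q_j\in\mathcal H_\rho$ has norm at most 1, and $\psi$ takes values in $[-1,1]$ and is $L$-Lipschitz in its real arguments.

**Theorem 2.** *For all $b,\rho,\eta\in(0,1)$ there is $L$ such that every labeling $f$ of a $b$-admissible TPG has some $g\in\mathcal G_L(\rho)$ with*

$$\operatorname{err}(g)\le\mathcal E(\rho,\operatorname{cut}(f))+\eta.$$

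By (2), labelings that are asymptotically uncorrelated with every $\mathcal G_L(\rho)$ have cut at least $\arccos(\rho)/\pi-o(1)$. For $\rho>\max_i\lambda_i$, the space $\mathcal H_\rho$ contains only constants, and this is a form of Majority Is Stablest [6]. Theorem 2 gives the same sharp constant at every lower threshold $\rho$.

*Proof.* Suppose that $f_\nu$ is a counterexample for $L=\nu$. Take $\delta$ from Lemma 1(ii) with accuracy $\eta/2$. Apply Proposition 2 with $\varepsilon=\min(\delta,\eta)/6$, and put $\rho'=\rho+\varepsilon$.

Let $Z$ consist of $z$ and those $G_j$ with $|r_j|>\rho'$. Let $(Z,Z')$ be one step of $T$, and write $\mathbb E[F\mid Z]=1-2a(Z)$. Apply Borell's inequality (Lemma A3) to the other Gaussian coordinates, conditionally on $(Z,Z')$. This gives

$$\langle F,TF\rangle\le1-2\,\mathbb E\,c_{\rho'}(a(Z),a(Z')).\tag{3}$$

Choose a continuous $p(Z)\in[0,\frac12]$ within $\varepsilon$ of $\min(a,1-a)$ in $L^1$. By approximating $\operatorname{sign}(1-2a)$, choose a Lipschitz $\psi(Z)\in[-1,1]$ with

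$$\tfrac12(1-\langle F,\psi\rangle)\le\mathbb Ep+2\varepsilon.\tag{4}$$

Inequality (3), Lemma 1(i) and Proposition 2(iii) give

$$\mathbb E\,c_{\rho'}(p(Z),p(Z'))\le\lim\operatorname{cut}(f_\nu)+\tfrac72\varepsilon.\tag{5}$$

We now transfer (5) to the graphs. Let $\beta_t(a)$ be the Hermite coefficients of $\operatorname{sign}(\,\cdot-\Phi^{-1}(a))$. They are continuous in $a$ and satisfy $\sum_t\beta_t(a)^2=1$. Moreover, with uniform convergence,

$$1-2c_{\rho'}(a,a')=\sum_{t\ge0}(\rho')^t\beta_t(a)\beta_t(a').$$

Apply Proposition 2(ii) to each $\beta_t\circ p$. The errors sum to at most $2\varepsilon$, so

$$\mathbb E\,c_{\rho'}(p_\nu(X),p_\nu(Y))\le\operatorname{cut}(f_\nu)+5\varepsilon.$$

By Lemma 1(ii), $\mathbb Ep_\nu\le\mathcal E(\rho,\operatorname{cut}(f_\nu))+\eta/2$. By (4) and Proposition 2(i), $\operatorname{err}(\psi_\nu)\le\mathbb Ep_\nu+3\varepsilon$. By Proposition 2(iv), $\psi_\nu\in\mathcal G_L(\rho)$ for an $L$ independent of $\nu$. This contradicts the choice of $f_\nu$. (End of Proof)

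*Proof of Theorem 1(b).* Take $L$ from Theorem 2 with accuracy $\eta/3$. We construct an $(\eta/3)$-net of $\mathcal G_L(\rho)$ in $L^1(\mu)$.

There are at most $(n+1)^L$ choices of $J$. Each $q_j$ can be taken from a sufficiently fine net of the unit ball of $\mathcal H_\rho$, of size $e^{O(K(\rho))}$. By Chebyshev's inequality, it suffices to approximate $\psi$ on a fixed box. Since $\psi$ is Lipschitz and $x_J$ takes at most $b^{-L}$ values, this needs $O(1)$ choices.

The net has size $e^{O(K(\rho)+\log n)}$. Minimize the empirical error over it. By Hoeffding's inequality, the expected excess error is $O(\sqrt{(K(\rho)+\log n)/m})$. This is at most $\eta/3$ for large $C$. (End of Proof)

## 5 A quadratic spectral algorithm

The learner above searches an exponentially large net. For Task 2, we show that it suffices to find the square of one vector from the top eigenspace. That is an eigenvector computation.

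### 5.1 Correlation with a square

For $\rho\in(0,1)$, write $\theta=\arccos\rho$. Call $(\rho,\sigma)$ a *valid pair* in either of two cases:

- $\sigma=\rho$, provided that $\theta\le\pi/30$ or $\theta>3\pi/8$;
- $\sigma=\rho^{4/3}$, for any $\theta$.

Given $r\in[0,1)^k$, call a multi-index $\alpha$ *split* if $\alpha=\alpha'+\alpha''$ with $r^{\alpha'}>\sigma$ and $r^{\alpha''}>\sigma$. Either part may be zero.

**Lemma 2.** *For a valid pair and any $F:\mathbb R^k\to[-1,1]$ with Hermite coefficients $\hat F_\alpha$,*

$$1-\sum_\alpha r^\alpha\hat F_\alpha^2\ \ge\ \frac{2\theta}\pi\Big(1-\sum_{\alpha\text{ split}}\hat F_\alpha^2\Big).$$

The proof chains triangle inequalities, as in the rotation argument of [12]. Here different coordinates follow different schedules. The schedule is supplied by the next lemma, proved in Appendix B.2.

**Lemma 3.** *Let $(\rho,\sigma)$ be valid, and let all $r_j$ lie in $(\rho,1)$. There exist:*

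- *an integer $1\le\ell\le\pi/(2\theta)$ and times $t_0,\dots,t_{\ell-1}$, with $t_0=0$ and $0\le t_{i+1}\le t_i+1$;*
- *covariance functions $\kappa_j$ of stationary Gaussian processes, nonnegative and nonincreasing on $[0,1+\max_it_i]$, with $\kappa_j(0)=1$ and $\kappa_j(1)=r_j$,*

*such that, for every $\alpha$ that is not split, $g_\alpha=\prod_j\kappa_j^{\alpha_j}$ satisfies*

$$B_\alpha:=\sum_{i<\ell}\big(g_\alpha(t_i)-g_\alpha(t_i+1)\big)\ge\frac{2\ell\theta}\pi.$$

*Proof of Lemma 2.* Call a coordinate *slow* if $r_j>\rho$, and *fast* otherwise. Call $\alpha$ slow if it is supported on slow coordinates. We prove the stronger inequality in which only slow split indices appear on the right. We may then raise every fast $r_j$ to $\rho$.

Apply Lemma 3 to the slow coordinates. Let $e(\alpha)$ be the total degree of $\alpha$ in the fast coordinates, and let $g_\alpha$ refer to its slow part. Define

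$$Q(\omega,t)=\sum_\alpha\hat F_\alpha^2(\cos\omega)^{e(\alpha)}g_\alpha(t),\qquad\Delta=1-Q(\theta,1).$$

Then $\Delta$ is the left side of the claimed inequality.

Take three jointly Gaussian inputs. Their fast coordinates are rotations by the angles $0,\omega,\omega+\theta$. Their slow coordinates are the stationary processes at times $0,t,t+1$. The three values of $F$ satisfy $F_0(F_1-F_2)\le|F_1-F_2|\le1-F_1F_2$. Taking expectations,

$$Q(\omega,t)-Q(\omega+\theta,t+1)\le\Delta.$$

Use this at $(i\theta,t_i)$ for $1\le i<\ell$, and use the definition of $\Delta$ for $i=0$. We obtain

$$\ell\Delta\ge1-Q(0,0)+\sum_{i<\ell}\big[Q(i\theta,t_i)-Q((i+1)\theta,t_i+1)\big].$$

Let $Q_1$ be the part of $Q$ with $e(\alpha)\ge1$. For $\omega\in[0,\pi/2]$, it is nonincreasing in $t$ on the range used. So it contributes at least $Q_1(0,0)-Q_1(\ell\theta,0)$ to the sum. With $w=\sum_{\alpha\text{ slow}}\hat F_\alpha^2$, this gives

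$$\ell\Delta\ge1-w-Q_1(\ell\theta,0)+\sum_{\alpha\text{ slow}}\hat F_\alpha^2B_\alpha.\tag{6}$$

Next, condition on the slow coordinates, and let $1-2a$ be the conditional mean of $F$. By Lemma A3, the conditional contribution to $Q_1(\omega,0)$ is at most

$$1-2c_{\cos\omega}(a,a)-(1-2a)^2=\frac2\pi\int_\omega^{\pi/2}\exp\Big(-\frac{\Phi^{-1}(a)^2}{1+\cos\tau}\Big)d\tau.$$

The identity holds because the derivative of the bivariate normal distribution function in the correlation is its density. The integrand is nonincreasing, and the value at $\omega=0$ is $1-(1-2a)^2$. Averaging over the slow coordinates therefore gives

$$Q_1(\ell\theta,0)\le(1-w)(1-2\ell\theta/\pi).$$

Substitute this into (6). Use Lemma 3 for the indices that are not split, and $B_\alpha\ge0$ for the others. Dividing by $\ell$ proves the claim. (End of Proof)

**Theorem 3.** *Fix $b,\eta\in(0,1)$ and a valid pair $(\rho,\sigma)$, and let $D=\lceil b^{-1}\log(1/\eta)\rceil$. There is $c>0$ with the following property. For every labeling of a $b$-admissible TPG with $\operatorname{cut}(f)\le\theta/\pi-\eta$, there are a word $A$ with $|A|\le D$ and a unit vector $q\in\mathcal H_\sigma$ such that*

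$$|\langle f,\phi_A\,q^2\rangle|\ge c.$$

*Proof.* Otherwise take a sequence $f_\nu$ for which the largest such correlation tends to zero. By polarization, $\langle f_\nu,\phi_Aqq'\rangle\to0$ uniformly over $|A|\le D$ and unit vectors $q,q'\in\mathcal H_\sigma$.

Choose a valid pair $(\rho',\sigma')$ with $\sigma'>\sigma$ and $\theta'=\arccos\rho'>\theta-\pi\eta/4$. Apply Proposition 2 with $\varepsilon=\min(\sigma'-\sigma,\eta/6)$. Define split indices using $\sigma'$ and the numbers $|r_j|$.

If $\alpha=\alpha'+\alpha''$ is split, then $\mathrm{He}_\alpha$ is a combination of products $\mathrm{He}_{\gamma'}\mathrm{He}_{\gamma''}$ with $\gamma'\le\alpha'$ and $\gamma''\le\alpha''$. So parts (i) and (iv) of Proposition 2 give

$$\langle F,\phi_A\mathrm{He}_\alpha\rangle=0\qquad\text{for split }\alpha\text{ and }|A|\le D.$$

Form $F'$ by averaging $F$ over the noise that independently keeps each coordinate of $z$ with probability $\sqrt{1-b}$ and otherwise resamples it. Then $|F'|\le1$, and each coefficient is multiplied by $(1-b)^{|A|/2}$. The total squared weight of $F'$ on split indices is at most $(1-b)^D\le\eta$.

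Apply Lemma 2 to $F'(z,\cdot)$ and average over $z$. Since $|\lambda_A|\le(1-b)^{|A|}$,

$$1-\langle F,TF\rangle\ge1-\sum_{A,\alpha}|r^\alpha|\,\langle F',\phi_A\mathrm{He}_\alpha\rangle^2\ge\frac{2\theta'}\pi-\eta.$$

Proposition 2(iii) now gives $\lim\operatorname{cut}(f_\nu)\ge\theta'/\pi-\eta/2-3\varepsilon/2>\theta/\pi-\eta$. This is a contradiction. (End of Proof)

### 5.2 The algorithm

Let $\operatorname{clip}$ denote truncation to $[-1,1]$.

> **Algorithm 1: Quadratic spectral prediction**
>
> **Input:** the factor graphs, $\sigma$, $D$, and two independent samples of $m$ labels each.
>
> **Output:** a predictor $g$.
>
> 1. Form the feature map $\boldsymbol\phi(x)=(\phi_B(x))_{|\lambda_B|\ge\sigma}\in\mathbb R^{K(\sigma)}$.
> 2. For each word $A$ with $|A|\le D$, use the first sample to compute
> $$\hat M_A=\frac1m\sum_jf(x_j)\,\phi_A(x_j)\,\boldsymbol\phi(x_j)\boldsymbol\phi(x_j)^{\mathsf T}.$$
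> 3. Let $v_A$ be a unit eigenvector of $\hat M_A$ for an eigenvalue of largest modulus.
> 4. List the candidates $\pm\operatorname{clip}\big(2^{-t}\phi_A\,(v_A^{\mathsf T}\boldsymbol\phi)^2\big)$ for integers $0\le t\le\log_2m$.
> 5. Return the candidate with the least error on the second sample.

**Theorem 4.** *With the parameters of Theorem 3, there is a constant $C$ independent of $n$ such that the following holds. If $m\ge C(K(\sigma)+\log n)$ and $\operatorname{cut}(f)\le\theta/\pi-\eta$, then Algorithm 1 has expected error at most $\frac12-\frac1C$.*

*Proof.* Take $A$ from Theorem 3. The matrix $M=\mathbb E[f\phi_A\boldsymbol\phi\boldsymbol\phi^{\mathsf T}]$ has norm at least $c$.

Put $\Lambda=2b^{-D/2}$. Consider the vectors $\pm\sqrt{\Lambda+f\phi_A}\,\boldsymbol\phi$ and $\pm\sqrt\Lambda\,\boldsymbol\phi$, with independent fair signs. Their covariances differ by $M$, and their sample covariances differ by $\hat M_A$. Both covariances lie between $\frac\Lambda2I$ and $\frac{3\Lambda}2I$. Both vectors have squared length $O(K(\sigma))$, and by Lemma A1 their one-dimensional marginals have bounded sixth moments.

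For large $C$, Lemma A4 gives $\|\hat M_A-M\|\le c/4$ with probability at least $1/2$. (If $K(\sigma)<4$, use Chebyshev's inequality instead.) On this event, one choice of sign in $u=\pm\phi_A(v_A^{\mathsf T}\boldsymbol\phi)^2$ gives $\langle f,u\rangle\ge c/2$.

Lemma A1 gives $\mathbb Eu^2=O(1)$, and we have $|u-2^t\operatorname{clip}(2^{-t}u)|\le2^{-t}u^2$. So, for a constant $t$, some candidate has correlation at least $c'=2^{-t}c/4$ with $f$. Off this event, the best correlation is still nonnegative, because the list is closed under negation.

By Hoeffding's inequality, step 5 loses $O(\sqrt{(\log n+\log m)/m})$ in expected correlation. For large $C$, the output has expected correlation at least $c'/4$. (End of Proof)

### 5.3 Time and label complexity

The words in step 1 form a family closed under taking subsets, so they can be listed in time polynomial in $n$ and $K(\sigma)$. There are at most $(1+n/b)^D$ matrices, and the proof tolerates a small constant error in $|v_A^{\mathsf T}\hat M_Av_A|$. For fixed parameters, the running time is therefore polynomial in $n$ and $m$.

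Table 1 compares the bounds for Task 2. For $\lambda=0.997$ and $s=0.03$, the exponent in Proposition 1 is 20, while Algorithm 1 uses $O(n)$ labels. As $s\to0$, the ratio $\log(1-2s)/\log\cos(\pi s)$ is asymptotic to $4/(\pi^2s)$, so the gap between the exponents is unbounded.

**Table 1. Labels for weak prediction.** Here $\varepsilon>0$ is any small constant.

| Method | Number of labels |
|---|---|
| Low-degree algorithm [3]–[5] | $O(K(1-2s-\varepsilon))$ |
| Spectral filters, on the graph of Proposition 1 | $\Omega(K(1-2s))$ |
| Every learner | $\Omega(K(\cos\pi s))$ |
| Learner of Section 4.4, all $s$ | $O(K(\cos\pi s-\varepsilon)+\log n)$ |
| Algorithm 1, $s<1/30$ or $s>3/8$ | $O(K(\cos\pi s-\varepsilon)+\log n)$ |
| Algorithm 1, all $s$ | $O(K(\cos^{4/3}\pi s-\varepsilon)+\log n)$ |

## 6 Related work

Earlier work falls into three categories.

The first studies learning from smoothness on a graph. The cut assumption underlies mincut learning [15] and label propagation [2]. Anis et al. [16] relate label complexity to eigenvalue counts through the bandwidth of the class indicator. Kirichenko and van Zanten [17] prove minimax lower bounds under Laplacian smoothness and a growth condition on the eigenvalues. Li et al. [1] bound the margin error of LowrankTLP, without a matching lower bound.

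The second studies learning of noise-stable functions. On the graph of Proposition 1, the cut is the usual Boolean noise sensitivity. The best general bound known to us for this class comes from the low-degree algorithm [3], [4], extended to product spaces in [5]. Corollary 1 lowers its exponent to the exact one. Gaussian surface area $\Gamma$ gives learning in time $n^{O(\Gamma^2)}$ at fixed accuracy [18]. That result has a similar quadratic dependence but does not identify the exponent. The metric entropy of bounded low-degree functions is studied in [19]. Mossel and Neeman [20] show that noise-stable functions correlate with half-spaces after a random restriction, but need not do so before it. Theorem 3 gives a correlation on the whole space.

The third provides structure theory. Bourgain's theorem [21] and Majority Is Stablest [6] say when stability forces dependence on few coordinates. The decomposition into nearly Gaussian inner polynomials is due to De and Servedio [7], following related work of Kane [8]. Its asymptotic forms appear in [9], [10], and it is applied to noise stability in [10], [22]. We claim no novelty for that decomposition. The new step in Theorem 2 is to separate the inner polynomials by eigenvalue and apply Borell's inequality only to those that are too costly to learn. Our lower bound uses Gaussian rounding in the manner of Goemans and Williamson [13]. The label-weighted covariance in Algorithm 1 goes back to principal Hessian directions [14].

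## 7 Conclusion

We characterized the minimax learning curve on a tensor product of any number of admissible graphs. The relevant part of the spectrum for weak prediction ends at $\cos(\pi s)$. For small cuts, an efficient algorithm that uses these eigenvectors quadratically attains the optimal number of labels, while spectral filters in general do not.

Two limitations remain. The constants in the upper bounds come from compactness and depend on $b$, so they give no numerical guarantee for large factor graphs. For $1/30\le s\le3/8$, the statistical answer is proved, but we have not shown that it can be attained in polynomial time.

## Appendix A: Known lemmas

**Lemma A1** (hypercontractivity [23, Theorem 10.21]). *Suppose all atoms of each $\mu_i$ have mass at least $b$. If $u$ has degree at most $d$, then $\|u\|_p\le C(b,d,p)\|u\|_2$ for every finite $p\ge2$.*

**Lemma A2** (central limit theorem). *On such product spaces, let $q_{1,\nu},\dots,q_{k,\nu}$ be homogeneous of fixed positive degrees, with Gram matrix tending to $I_k$. Suppose their largest influences tend to zero. Suppose also that $\|M_j(q_{i,\nu})\|\to0$ for $0<j<\deg q_{i,\nu}$, with $M_j$ as in Section 4.3. Then they converge jointly in law to $N(0,I_k)$.*

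This combines two published results. By the invariance principle [6], the limit law of any linear combination is unchanged when the $\phi_e$ are replaced by independent standard normals. After that replacement, each $q_{i,\nu}$ lies in one Wiener chaos. Its contraction norms are constant multiples of $\|M_j^{\mathsf T}M_j\|_F\le\|M_j\|\,\|M_j\|_F\to0$. Vanishing contractions and convergent covariances imply joint normality [24], [25]. Since the lemma holds for all sequences, it also holds along an ultrafilter.

**Lemma A3** (Borell [11]; see [23, Chapter 11]). *Let $F,F':\mathbb R^k\to[-1,1]$ have Gaussian means $1-2a$ and $1-2a'$. If $|r_j|\le\rho\le1$ for all $j$, then*

$$\langle F,(\otimes_jU_{r_j})F'\rangle\le1-2c_\rho(a,a').$$

The usual statement has all $r_j=\rho$. This form follows because $U_{r_j}=U_\rho U_{r_j/\rho}$, and the second operator preserves range and mean.

**Lemma A4** (Tikhomirov [26, Corollary 2]). *Let $\xi\in\mathbb R^K$ be centered with identity covariance. Suppose that $|\xi|^2\le BK$, and that $\mathbb E\langle\xi,v\rangle^6\le B$ for all unit vectors $v$. Then, for $m\ge2K$, the sample covariance of $m$ independent copies is within $C(B)\sqrt{K/m}$ of the identity in operator norm, with probability at least $1-1/K$.*

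## Appendix B: Proofs

### B.1 Proof of Lemma 1

(i) We have $c_\rho(1-a,1-a')=c_\rho(a,a')$. So it suffices to compare $c_\rho(a,1-a')$ with $c_\rho(a,a')$ for $a,a'\le1/2$. Put $h=\Phi^{-1}(a)$ and $h'=\Phi^{-1}(a')$. The difference is

$$\Pr[\,|G'|\le-h'\,]-2\Pr[\,G\le h,\ |G'|\le-h'\,].$$

It is zero at $h=0$ by symmetry, and so it is nonnegative for $h\le0$.

(ii) Let $0<a'\le a<1/2$. The partial derivatives of $c_\rho$ are $1-2\Phi(v)$ and $1-2\Phi(v')$, where

$$v=\frac{h'-\rho h}{\sqrt{1-\rho^2}},\qquad v'=\frac{h-\rho h'}{\sqrt{1-\rho^2}}.$$

We have $v<0$ and $v+v'<0$. So the first derivative is positive, and so is the sum of the two. Hence $a\,\partial_ac_\rho+a'\partial_{a'}c_\rho>0$. Also $c_\rho(a,0)=a$. It follows that scaling a nonzero pair in $[0,\frac12]^2$ by $1-\eta$ strictly decreases $c_\rho$. By compactness, the decrease is at least some $\delta_1>0$ whenever the first argument is at least $\eta/2$.

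Let $p$ attain $\mathcal E(\rho+\delta,s+\delta)$. We may assume $\mathbb Ep\ge\eta$, and then $\Pr[p\ge\eta/2]\ge\eta$. The cost of $(1-\eta)p$ at correlation $\rho$ is at most

$$s+\delta+\|c_\rho-c_{\rho+\delta}\|_\infty-\eta\delta_1.$$

This is at most $s$ for a small $\delta$ depending only on $\rho$ and $\eta$. The mean of $p$ has decreased by at most $\eta$. (End of Proof)

### B.2 Proof of Lemma 3

We use a packing fact. Suppose a finite multiset of sizes in $(0,1)$ cannot be divided into two parts with sums below 1. Take a minimal sub-multiset with this property, and let $a$ be its smallest size. It has at least three elements. After removing $a$ it can be divided, and both parts must have sum at least $1-a$. So its total is at least

$$\max(2-a,3a)\ge3/2.\tag{7}$$

**Case 1: $\sigma=\rho$ and $\theta\le\pi/30$.** Write $r_j=\cos(v_j\theta)$ with $0<v_j<1$, and take $\kappa_j(t)=\cos(v_j\theta t)$. Give coordinate $j$ the size $v_j^2$, with multiplicity $\alpha_j$. The power series of $-\log\cos$ has nonnegative coefficients, so $r_j\ge\rho^{v_j^2}$. Hence the packing fact applies to every $\alpha$ that is not split.

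Put $g(x)=g_\alpha(x/\theta)$. For $0<x\le1$, the ratio $\tan(vx)/v$ increases in $v$. So (7) gives

$$-\frac{g'(x)}{g(x)}=\sum_j\alpha_jv_j\tan(v_jx)\ge\max(2-a,3a)\frac{\tan(\sqrt a\,x)}{\sqrt a}\ge\frac3{\sqrt2}\tan\frac x{\sqrt2}.\tag{8}$$

The last inequality says that the minimum over $a$ is at $a=1/2$. This is clear for $a\ge1/2$. For $a\le1/2$, the logarithmic derivative in $a$ is

$$-\frac1{2-a}+\frac1{2a}\Big(\frac{2\sqrt a\,x}{\sin(2\sqrt a\,x)}-1\Big)\le-\frac12+\Big(\frac{\sqrt2}{\sin\sqrt2}-1\Big)<0.$$

Here we used the nonnegative Taylor coefficients of $y/\sin y$, and $\sqrt2/\sin\sqrt2<1.44$.

The right side of (8) is $-g_*'/g_*$ for $g_*(x)=\cos^3(x/\sqrt2)$. This function is steepest at $x_*=\sqrt2\arcsin(1/\sqrt3)=0.8704\ldots$, where $g_*=(2/3)^{3/2}$ and $-g_*'=M:=\sqrt{2/3}$. Choose

$$\ell=\lfloor\pi/(2\theta)\rfloor,\qquad i_0=\lfloor x_*/\theta\rfloor,\qquad t_i=\min(i,i_0).$$

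Put $x_0=i_0\theta$. Then $x_0+\theta<1$, $\ell\theta>1.466$ and $0<(\ell-i_0)\theta<1$. Moreover,

$$1-B_\alpha=g(x_0)\Big[1-(\ell-i_0)\Big(1-\frac{g(x_0+\theta)}{g(x_0)}\Big)\Big].$$

Let $B_*$ be the value of $B_\alpha$ with $g_*$ in place of $g$. By (8), both factors on the right are at most their values for $g_*$. Since the first is nonnegative, $B_\alpha\ge\min(1,B_*)$.

The formula $g_*(x)=\frac34\cos(x/\sqrt2)+\frac14\cos(3x/\sqrt2)$ gives $|g_*'''|\le2.66$. We also have $g_*''(x_*)=0$ and $x_*\in[x_0,x_0+\theta]$. Hence

$$g_*(x_0)-g_*(x_0+\theta)\ge\theta(M-0.45\,\theta^2),\qquad g_*(x_0)\le g_*(x_*)+M(x_*-x_0).$$

Therefore

$$B_*\ge1-g_*(x_*)-Mx_*+M\ell\theta-0.45\,\theta^2\ge0.8164\,\ell\theta-0.2601.$$

Since $\ell\theta>1.466$, this exceeds $0.6367\,\ell\theta>2\ell\theta/\pi$.

In the other two cases, take $\kappa_j(t)=r_j^{t^2}$ and the sizes $\log r_j/\log\sigma$. Then $g_\alpha(t)=y^{t^2}$ with $y=r^\alpha$. If $\alpha$ is not split, (7) gives $y\le\sigma^{3/2}$.

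**Case 2: $\sigma=\rho$ and $\theta>3\pi/8$.** Take $\ell=1$. Then

$$B_\alpha\ge1-\cos^{3/2}\theta\ge1-0.62\,(\pi/2-\theta)\ge2\theta/\pi.$$

**Case 3: $\sigma=\rho^{4/3}$.** Now $y\le\cos^2\theta\le e^{-\theta^2}$. Use the following schedules.

| Range of $\theta$ | Times $t_i$ | $B_\alpha=B(y)$ |
|---|---|---|
| $[\pi/4,\pi/2)$ | $0$ | $1-y$ |
| $[\pi/6,\pi/4]$ | $0,\frac34$ | $1-y+y^{9/16}-y^{49/16}$ |
| $[\pi/8,\pi/6]$ | $0,1,1$ | $1+y-2y^4$ |
| $[\pi/12,\pi/8]$ | $0,1,2,2$ | $1+y^4-2y^9$ |

In the first row, $B\ge\sin^2\theta\ge2\theta/\pi$ by concavity.

In the second row, $B$ is concave, with $B(0)=1$, $B(\frac12)>1$ and $B(\frac34)>0.686>1-1/\pi$. Hence

$$B(y)\ge1-\tfrac2\pi\max(2y-1,0)\ge1-\tfrac2\pi\cos2\theta\ge4\theta/\pi.$$

In the last two rows, $B$ is concave in $y$ and in $y^4$ respectively, and $B(0)=1$. So it suffices to treat $y=e^{-\theta^2}$. The second derivatives of $B(e^{-\theta^2})$ are

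$$2(2\theta^2-1)e^{-\theta^2}-16(8\theta^2-1)e^{-4\theta^2}\quad\text{and}\quad8(8\theta^2-1)e^{-4\theta^2}-36(18\theta^2-1)e^{-9\theta^2}.$$

In the first expression, both terms are negative on the stated range. The second is negative because $18\theta^2>1$ and $e^{5\theta^2}<4.5$. So only the endpoints need checking. The values there are $0.777\ldots>\frac34$ and $1.09\ldots>1$ in the third row, and $0.680\ldots>\frac23$ and $1.04\ldots>1$ in the fourth.

These two rows prove the bound for every $y\le e^{-\theta^2}$ when $\theta\in[\pi/12,\pi/6]$. That statement passes from $2\theta$ to $\theta$. Replace each time $t_i$ by the two times $2t_i,\ 2t_i+1$. This doubles $\ell$ and changes $B(y)$ into $B(y^4)$, where $y^4\le e^{-(2\theta)^2}$. Repeating this step covers every $\theta<\pi/12$. (End of Proof)
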